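# The output distribution of a deep-layered machine by pairwise cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fink recently found the exact output distribution of a random deep-layered Boolean machine, along with the spectrum that governs its dependence on depth. We give a simpler proof, valid at every width and depth. A layer is a random map on the set of inputs, and two inputs that collide cancel from any parity of the output. This makes the dynamics triangular, with the birthday probabilities on the diagonal, and shows at once that half of the modes are absent. The same cancellation yields the flat bulk profile and locates the crossover depth, with no diffusion approximation.

---

A deep-layered machine computes a Boolean function by composing random ones. Start with a function $F_0$ of $k$ Boolean arguments and set $F_n=F_{n-1}(f_n^{(1)},\dots,f_n^{(k)})$, where $F_0$ and the $f$'s are independent, uniformly random Boolean functions of $k$ arguments. Mozeika, Li and Saad studied large layered machines asymptotically [1]. Fink then solved this one for all $k\ge1$ and $n\ge0$ [2].

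Let $\ell=2^k$, and let the weight $w(F)$ be the number of inputs on which $F$ is true. Fink's theorem states that

$$
P(F_n=F)=\frac{q_{w(F)}(n)}{\binom{\ell}{w(F)}},\qquad
\mathbf q(n)=\mathbf A^n\mathbf q(0),\qquad
A_{ij}=\binom{\ell}{i}\frac{j^i(\ell-j)^{\ell-i}}{\ell^\ell},
\tag{1}
$$

where $0\le i,j\le\ell$, $q_i(0)=\binom{\ell}{i}/2^\ell$ and $0^0=1$, and that the eigenvalues of $\mathbf A$ are

$$
\lambda_r=\frac{\ell(\ell-1)\cdots(\ell-r+1)}{\ell^r},\qquad r=0,\dots,\ell.
\tag{2}
$$

Up to transposition, $\mathbf A$ is the Wright–Fisher matrix, whose spectrum has two standard derivations. Feller's [3], which is also the one in [2], computes binomial moments and triangularizes the matrix on polynomials. The other, developed by Cannings, Gladstien and Möhle [4–6] and reviewed in [7], conjugates it by a hypergeometric kernel to a chain of coalescing lineages. This is the closest precedent for our proof. We let lineages annihilate rather than coalesce, an idea borrowed from the cancellative duality of particle systems [8].

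With this choice, the identity behind the spectrum is just $(\pm1)^2=1$, and the initial distribution is a coordinate vector. The proof of (2) then also gives

$$
\mathbf q(n)=\left(\tfrac12,0,\dots,0,\tfrac12\right)+\lambda_2^n\mathbf v_2+\lambda_4^n\mathbf v_4+\dots+\lambda_\ell^n\mathbf v_\ell,
\tag{3}
$$

where $\mathbf A\mathbf v_r=\lambda_r\mathbf v_r$ and the amplitudes are absorbed into the $\mathbf v_r$.

The first two sections contain the whole proof of (1)–(3). The next three treat the large-$k$ consequences, which are obtained in [2] by formal approximation.

## Exact distribution

Let $X$ be the set of $\ell$ inputs. The $k$ truth tables in a layer assign an independent, uniform $k$-bit string to each $x\in X$. So a layer is a uniformly random map $g:X\to X$, and it takes a function $H$ to $H\circ g$. For $k=1$, say, two of the four maps are bijections and two are constant, so a nonconstant function stays nonconstant with probability $1/2$.

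In general, let $F$ and $H$ have weights $i$ and $j$. The equation $H\circ g=F$ says that $g$ sends true inputs of $F$ to true inputs of $H$, and false to false. Exactly $j^i(\ell-j)^{\ell-i}$ of the $\ell^\ell$ maps do this. The count is the same for all $\binom{\ell}{i}$ functions $F$ of weight $i$, and $F_0$ is uniform. This proves (1).

From now on we identify $\mathbf z\in\mathbb R^{\ell+1}$ with the signed measure $z(F)$ that shares the mass $z_i$ equally among the functions of weight $i$. A layer takes $\mathbf z$ to $\mathbf A\mathbf z$.

## Spectral structure

Write true as $-1$ and false as $+1$. For $S\subseteq X$, define the parity $F[S]=\prod_{x\in S}F(x)$. By symmetry, the average

$$
m_r(\mathbf z)=\sum_F z(F)\,F[S]
$$

depends only on $r=|S|$. The product $\prod_x\frac12\big(1+F(x)H(x)\big)$ is the indicator of $H=F$. Expanding it and summing against $z(H)$ gives

$$
z(F)=2^{-\ell}\sum_{S\subseteq X}F[S]\,m_{|S|}(\mathbf z).
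\tag{4}
$$

So $\mathbf m=(m_0,\dots,m_\ell)$ is a system of linear coordinates on $\mathbb R^{\ell+1}$.

Now put a particle on each point of $S$, move the particles by $g$, and cancel coincident particles in pairs. If $S'$ is the set left occupied, then

$$
(H\circ g)[S]=H[S'],
$$

because $H(x)^2=1$. Let $T_{rs}$ be the probability that $r$ particles leave $s$ survivors. Averaging over $H$ and $g$ gives

$$
\mathbf m(\mathbf A\mathbf z)=\mathbf T\,\mathbf m(\mathbf z).
\tag{5}
$$

Thus $\mathbf A$ is similar to $\mathbf T$. Particles are never created, so $\mathbf T$ is triangular. Its diagonal entry $T_{rr}$ is the probability that $r$ particles land on different points, which is $\lambda_r$. This proves (2), and completes the proof of Fink's theorem.

For (3), note that particles vanish in pairs, so $\mathbf T$ splits into an even block and an odd block. Since $\lambda_0=\lambda_1>\lambda_2>\dots>\lambda_\ell$, each block has distinct eigenvalues and is diagonalizable. The values of $F_0$ are independent fair signs, so $\mathbf m(\mathbf q(0))=(1,0,\dots,0)$, which lies in the even block. Hence $\mathbf q(n)=\sum_{r\text{ even}}\lambda_r^n\mathbf v_r$.

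By triangularity, $m_s(\mathbf v_r)=0$ for $s<r$, so $m_0(\mathbf v_0)=1$. The rows of $\mathbf T$ sum to one, so $m_s(\mathbf v_0)=1$ for every even $s$. These are the coordinates of the equal mixture of the two constant functions, which proves (3).

We record three facts for later use. First, $m_2(\mathbf v_2)=-1$, because $m_2(\mathbf q(0))=0$. Second, the vectors in (3) are symmetric under $i\leftrightarrow\ell-i$, because negating $F$ multiplies $m_s$ by $(-1)^s$. Third, a function of weight $i$ has mean value $y_i=1-2i/\ell$, and particles land independently, so

$$
m_r(\mathbf A\mathbf z)=\sum_i z_i\,y_i^r.
\tag{6}
$$

## Bulk profile

The bulk consists of the nonconstant functions. By (3), its shape approaches that of $\mathbf v_2$. For fixed $k\ge2$ the correction is $O\big((\lambda_4/\lambda_2)^n\big)$, where

$$
\lambda_4/\lambda_2=(1-2/\ell)(1-3/\ell)\le e^{-5/\ell}.
$$

We now find this shape as $\ell\to\infty$. For a fixed number $s$ of particles, a single collision has probability $\binom s2/\ell+O(\ell^{-2})$, and anything more has probability $O(\ell^{-2})$. So on any fixed set of states $\{0,2,\dots,r\}$,

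$$
\mathbf T=\mathbf I+\mathbf L/\ell+O(\ell^{-2}),\qquad
(\mathbf L\phi)_s=\binom s2(\phi_{s-2}-\phi_s).
\tag{7}
$$

For even $r$, put $a_r=-m_r(\mathbf v_2)$. Then $a_0=0$, $a_2=1$ and $(\lambda_2-\lambda_r)a_r=\sum_{s<r}T_{rs}a_s$. By (7) and induction, for even $r\ge2$,

$$
a_r\longrightarrow\prod_{s=4,6,\dots,r}\frac{\binom s2}{\binom s2-1}
=\prod_{s=4,6,\dots,r}\frac{s(s-1)}{(s-2)(s+1)}=\frac32\,\frac r{r+1}.
$$

Equation (6) now gives

$$
\sum_i v_{2,i}(1-y_i^r)=\lambda_2a_r\longrightarrow\frac34\int_{-1}^1(1-y^r)\,dy.
$$

The polynomials $1-y^r$ span the even polynomials divisible by $1-y^2$, and odd polynomials contribute zero by symmetry. So the measure with mass $(1-y_i^2)v_{2,i}$ at $y_i$ has moments converging to those of $\frac34(1-y^2)\,dy$ on $[-1,1]$. It is nonnegative, since $v_{2,i}=\lim_n\lambda_2^{-n}q_i(n)$ for $0<i<\ell$. It therefore converges weakly, and for $0<x<x'<1$,

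$$
\sum_{x\ell\le i\le x'\ell}v_{2,i}\longrightarrow\frac32\,(x'-x).
\tag{8}
$$

One telescoping product has given both the flatness of the profile and its amplitude.

## Crossover depth

Let $b(n)$ be the probability that $F_n$ is nonconstant. It is nonincreasing, and the crossover depth $n_{\rm c}$ is the least $n$ with $b(n)\le\frac12$. We bound $b(n)$ without truncating (3).

By (5), $1-m_r(\mathbf q(n))=1-(\mathbf T^n)_{r0}$ is the probability that some of $r$ particles survive $n$ layers. Adding (4) for the two constant functions shows that $b(n)$ is this survival probability, averaged over all starting sets of even size.

For even $s\ge0$, set

$$
\alpha_s=\frac s{s+1},\qquad \gamma_s=\frac{s(s-2)}{(s+1)(s+3)}.
$$

Substitution gives $\mathbf L\alpha=-\alpha$ and $\mathbf L\gamma=-6\gamma$. Moreover,

$$
\tfrac32\alpha_s-\tfrac78\gamma_s\;\le\;\mathbf 1_{s>0}\;\le\;\tfrac32\alpha_s.
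\tag{9}
$$

Indeed, for even $s\ge2$ we have $\alpha_s\ge\frac23$, and the gap on the left is $\frac{3(s-2)(s-4)}{8(s+1)(s+3)}\ge0$. Kingman used a similar test function for coalescing lineages [9].

For the upper bound, choose $y$ uniformly in $[-1,1]$ and give $F$ independent values with mean $y$. By the beta integral, $w(F)$ is uniform on $0,\dots,\ell$. Also $m_s=E\,y^s=1-\alpha_s$ for even $s$. Equations (5) and (6) then give, for even $r$,

$$
(\mathbf T\alpha)_r=\frac1{\ell+1}\sum_{i=0}^\ell(1-y_i^r)\le\frac{\ell}{\ell+1}\,\alpha_r,
$$

because the trapezoid rule underestimates the integral of a concave function. With (9) and $\alpha\le1$, this yields $b(n)\le\frac32\big(\frac{\ell}{\ell+1}\big)^n$.

For the lower bound, fix an even $r\ge2$. Constant functions have $y_i^r=1$, so (6) gives $b(n)\ge1-m_r(\mathbf q(n+1))$. Let $\ell\to\infty$ with $n/\ell\to t$. By (7), $\mathbf T^{n+1}\to e^{t\mathbf L}$ on $\{0,2,\dots,r\}$, so (9) gives

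$$
\liminf b(n)\ge\tfrac32\alpha_re^{-t}-\tfrac78\gamma_re^{-6t}.
$$

Letting $r\to\infty$, we obtain

$$
\tfrac32e^{-t}-\tfrac78e^{-6t}\le\liminf b(n)\le\limsup b(n)\le\tfrac32e^{-t}.
$$

These bounds are the first two partial sums of Kimura's series for the Wright–Fisher diffusion [10]. The lower one exceeds $\frac12$ at $t=1.096$, and the upper one is below $\frac12$ for $t>\ln3=1.0986\ldots$ Therefore

$$
1.096\le\liminf_{k\to\infty}\frac{n_{\rm c}}{2^k}\le\limsup_{k\to\infty}\frac{n_{\rm c}}{2^k}\le\ln3.
\tag{10}
$$

So the estimate $n_{\rm c}\simeq2^k\ln3$ of [2], which keeps one transient mode, is asymptotically correct to within a quarter of a percent.

## Pointwise flatness

The calculation in [2] assumes that $\mathbf v_2$ has a limiting profile entry by entry, and that no interior mass piles up beside the endpoints. Nothing above needs these assumptions, but both are true. With $h_i=i(\ell-i)/\ell$ and $\beta=\frac3{2(\ell+1)}$, we show that

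$$
v_{2,i}=\beta\left(1+O\!\left(\frac{\ln\ell}{\sqrt{h_i}}\right)\right)\quad\text{uniformly for }0<i<\ell.
\tag{11}
$$

Take $\ell\ge4$ and write $\lambda=\lambda_2=1-1/\ell$. Counting the pairs of inputs on which a function disagrees gives

$$
m_0(\mathbf z)-m_2(\mathbf z)=\frac4{\ell-1}\sum_ih_iz_i.
$$

By (5), a layer multiplies this quantity by $\lambda$. Since $\mathbf A$ is nonnegative, the seminorm $\|\mathbf z\|=\sum_ih_i|z_i|$ satisfies $\|\mathbf A\mathbf z\|\le\lambda\|\mathbf z\|$.

Let $\mathbf u$ have interior entries $\beta$, equal end entries, and sum zero. Since $\sum_ih_i=(\ell^2-1)/6$, we have $m_2(\mathbf u)=-1$. Put $\mathbf d=\mathbf v_2-\mathbf u$ and $\mathbf e=\mathbf A\mathbf u-\lambda\mathbf u$. Then

$$
m_s(\mathbf d)=0\quad(s\le3),\qquad \mathbf A\mathbf d=\lambda\mathbf d-\mathbf e.
\tag{12}
$$

First we bound $\mathbf e$, making quantitative Wright's replacement of a row sum by a beta integral [11]. For $0<i<\ell$, write $A_{ij}=\varphi(j)$ with $\varphi(x)=\binom\ell i(x/\ell)^i(1-x/\ell)^{\ell-i}$. This polynomial vanishes at $0$ and $\ell$, and

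$$
\int_0^\ell\varphi(x)\,dx=\frac{\ell}{\ell+1}=\lambda+O(\ell^{-2}).
$$

The Euler–Maclaurin formula, which is exact for polynomials, reads

$$
\sum_{j=1}^{\ell-1}\varphi(j)-\int_0^\ell\varphi(x)\,dx=\sum_{p=1}^{\ell}\frac{B_{p+1}}{(p+1)!}\big(\varphi^{(p)}(\ell)-\varphi^{(p)}(0)\big),
$$

where the Bernoulli numbers satisfy $|B_p|/p!\le4(2\pi)^{-p}$. Expanding $\varphi$ gives $|\varphi^{(p)}(0)|=\binom pi\lambda_p$ and $|\varphi^{(p)}(\ell)|=\binom p{\ell-i}\lambda_p$. Both are at most $2^p$, and both vanish for $p<\min(i,\ell-i)$. Hence

$$
e_i=\beta\,O\big(\ell^{-2}+\pi^{-\min(i,\ell-i)}\big).
$$

Since $h_i\le\min(i,\ell-i)$, it follows that $\|\mathbf e\|=O(\beta)$.

Next we bound $\|\mathbf d\|$. Let $G$ be the composite of $N=\lceil\ell\ln\ell\rceil$ layers. If $G$ takes at most three values, every parity of $H\circ G$ is a parity of $H$ on at most three points. Parities determine a measure, so by (12) composition with $G$ sends $\mathbf d$ to zero. Otherwise some four inputs have stayed apart throughout, which has probability at most $\binom\ell4\lambda_4^N$. Thus

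$$
\sum_i|(\mathbf A^N\mathbf d)_i|\le\binom\ell4\lambda_4^N\sum_i|d_i|.
$$

In the interior $\frac12\le h_i\le\frac\ell4$. As $\mathbf d$ has equal end entries and sum zero, $\sum_i|d_i|\le4\|\mathbf d\|$. Consequently

$$
\lambda^{-N}\|\mathbf A^N\mathbf d\|\le\frac{\ell^5}{24}e^{-5N/\ell}\|\mathbf d\|\le\frac{\|\mathbf d\|}{24}.
$$

Iterating (12) gives $\|\mathbf d\|\le\lambda^{-N}\|\mathbf A^N\mathbf d\|+N\|\mathbf e\|/\lambda$. Therefore $\|\mathbf d\|=O(\beta\ell\ln\ell)$.

Finally we pass to single entries. For interior $i$ and $j$, let $V_{ij}=\sum_{n\ge0}(\mathbf A^n)_{ij}$ be the expected number of visits to $i$ by the weight $W_n$, started at $j$. The weight is a martingale, so $|W_n-i|$ is a submartingale. Its expected gain over $n$ steps is at most $E|W_n-j|$, which is at most $2h_j$ because $W_n\in[0,\ell]$ has mean $j$.

A step from $i$ is a centered binomial, with variance $h_i$ and fourth moment at most $h_i+3h_i^2\le5h_i^2$. By Hölder's inequality, each visit to $i$ contributes at least $\sqrt{h_i/5}$ to the expected gain. Hence $V_{ij}\le2\sqrt5\,h_j/\sqrt{h_i}$.

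By (12), $(\mathbf I-\mathbf A)\mathbf d=\mathbf d/\ell+\mathbf e$. The endpoints are absorbing, so $\mathbf V$ inverts $\mathbf I-\mathbf A$ on the interior entries. This gives

$$
|d_i|\le\frac{2\sqrt5}{\sqrt{h_i}}\left(\frac{\|\mathbf d\|}{\ell}+\|\mathbf e\|\right)=O\!\left(\frac{\beta\ln\ell}{\sqrt{h_i}}\right),
$$

which proves (11).

Since $\sum_{0<i<\ell}h_i^{-1/2}=O(\sqrt\ell)$, the interior entries of $\mathbf v_2$ sum to $\frac32+o(1)$. Each end entry therefore tends to $-\frac34$, which is the projection coefficient $\frac34$ of [2]. For a nonconstant $F$ of weight $w$, equations (1), (3) and (11) give

$$
\lim_{n\to\infty}\frac{P(F_n=F)}{(1-1/\ell)^n}=\frac{3}{2(\ell+1)\binom\ell w}\left(1+O\!\left(\frac{\ln\ell}{\sqrt{h_w}}\right)\right).
$$

This is the U-shaped distribution of [2], now with an error term.

## Comparison with enumeration

For $k=2$ the machine can be solved by hand. On the states $0,2,4$,

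$$
\mathbf T=\begin{pmatrix}1&0&0\\ 1/4&3/4&0\\ 5/32&3/4&3/32\end{pmatrix}.
$$

At depth $n$ this gives $m_2=1-(\frac34)^n$ and $m_4=1-\frac87(\frac34)^n+\frac17(\frac3{32})^n$. By (4), individual functions of weights 1 and 2 have probabilities

$$
\frac{8(3/4)^n-(3/32)^n}{112}\qquad\text{and}\qquad\frac{6(3/4)^n+(3/32)^n}{112}.
$$

These equal $216/16^3$ and $168/16^3$ at $n=1$, and $42048/16^5$ and $31680/16^5$ at $n=2$, matching the values tabulated in [2].

## Discussion

The proof of Fink's theorem consists of one count and one cancellation. The classical derivations of the eigenvalues are already short. What we save there is the algebra: no moment identity, polynomial degree argument or hypergeometric kernel appears.

The larger saving is in passing from the eigenvalues to the output distribution. With polynomials or coalescing lineages, the initial condition is spread over all coordinates, and separate arguments must handle the double eigenvalue and remove the odd modes. With annihilating particles, both follow from the block form of $\mathbf T$. A telescoping product then replaces the diffusion expansion, the differential equation and the projection in [2].

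The proofs of (10) and (11) are longer than the formal calculations they justify, because they control the errors. The exact theorem depends on neither.
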